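# Calibration and Merging: A Proof by Two Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster assigns probabilities to the next state of a finite-state process whose law he does not know. Kalai, Lehrer and Smorodinsky proved that his forecasts merge to the truth if and only if they pass every short-run checking rule. This paper proves their theorem, at full strength, without martingale theory. One direction takes a single expectation, and the other a single variance bound. The same computations give the equivalence of weak merging and weak calibration.

The corresponding equivalence for the strong notions is false as stated in their 1996 discussion paper, since even a correct forecast can fail a rule whose long-run checks overlap. We prove its valid direction, and we show that strong merging is equivalent to passing all rules whose checks do not overlap.

## 1. Introduction

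When can the accuracy of a forecast be inferred from its track record? Accuracy is expressed by *merging* (Blackwell and Dubins (1962)): forecasted conditional probabilities approach the true ones. A good track record is expressed by *calibration* (Dawid (1982, 1985)): forecast errors average out over periods selected on the basis of the past. The main theorem of Kalai, Lehrer and Smorodinsky (1996), henceforth KLS, says that for next-period events the two properties coincide, whatever the true distribution.

This paper gives a short, self-contained proof of that theorem and treats its two companions by the same method. The results are summarized below, and the theorems are numbered as in KLS.

$$
\begin{array}{cccl}
\text{strong merging}&\Longleftrightarrow&\text{passing all non-overlapping rules}&\text{(Theorem 2)}\\
\Downarrow&&\Downarrow\\
\text{merging}&\Longleftrightarrow&\text{calibration}&\text{(Theorem 1)}\\
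\Downarrow&&\Downarrow\\
\text{weak merging}&\Longleftrightarrow&\text{weak calibration}&\text{(Theorem 3)}
\end{array}
$$

Theorems 1 and 3 are exactly those of KLS. Their Theorem 2 has *all* checking rules in the top row, and Example 1 below refutes one direction of that statement. References to KLS are to the discussion paper; we make no claim about the wording of the 1999 journal version.

### The Simplification

Following Dawid, KLS divide each prediction error by the random number of checks made so far. They show that the resulting series is an $L^2$-bounded martingale, apply the martingale convergence theorem, and remove the weights with Kronecker's lemma. Both directions of their theorem rest on the strong law obtained in this way. Other routes to such a law use an exponential inequality (Azuma (1967)) or logarithmic estimates for a gambler's capital (Shafer and Vovk (2001), Kumon and Takemura (2005)).

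We index the errors by checks rather than by periods, and record a zero when a check never takes place. Passing a rule then means that an ordinary average of bounded random variables tends to zero almost surely. Its denominator is not random, so its moments can be computed directly.

The first moment shows that calibration implies merging, with *no law of large numbers at all*. The second moment gives the converse. That direction contains the strong law for coin tossing as a special case, so some strong law is unavoidable, and the one we need is proved in a few lines. The only limit theorems used for Theorem 1 are bounded and monotone convergence.

### Relation to Earlier Work

Several ingredients are old.

- Checking whenever the forecast is off by more than $\varepsilon$ is the idea of KLS.
- Reindexing by selected trials goes back to Doob (1936).
- Orthogonality of forecast errors is a familiar tool in calibration; see Hart (2023) for a finite-horizon use. Seidenfeld (1985) discusses the calibration of a correct forecaster and, as we recall, traces it to unpublished work of Pratt.
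- Deriving a strong law from orthogonality by passing through the squares is due to Rajchman (1932).
- The fact about averages and density used for Theorem 3 is due to Koopman and von Neumann (1932).
- Example 1 repeats one coin toss over a block of periods, a device also found in Vovk (2024).

Our contribution is to combine these tools with the first-moment argument, which we have not found in the literature on merging. That argument works for events of any finite horizon. It therefore also replaces the Blackwell–Dubins theorem, Lévy's zero-one law and the lemma of Araujo and Sandroni, which KLS invoke for the valid half of their Theorem 2.

## 2. Forecasting Rules

Let $\Omega$ be a finite set of states. An *outcome* is a sequence $\omega^\infty=(\omega_1,\omega_2,\ldots)\in\Omega^\infty$, and its initial segments $\omega^t=(\omega_1,\ldots,\omega_t)$, $t\ge0$, are *histories*. We identify a history with the set of outcomes that extend it, and write $\mathcal F$ for the $\sigma$-algebra generated by the histories.

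A history $h$ *decides* an event $D$ if $h\subset D$ or $h\cap D=\emptyset$. The event has *horizon* $r$ if every history of length $r$ decides it. The events of finite horizon form an algebra that generates $\mathcal F$.

The true distribution is an arbitrary probability $\mu$ on $\mathcal F$. Expectations and the words "almost surely" refer to $\mu$. A *forecasting rule* $\tilde\mu$ specifies a distribution of the next state after each history $h$, and so determines a probability $\tilde\mu(\cdot\mid h)$ on $\mathcal F$. Histories with $\mu(h)=0$ almost surely never occur, and for these we put $\mu(\cdot\mid h)=\tilde\mu(\cdot\mid h)$.

## 3. Checking Rules and Calibration

**Definition 1.** A *checking rule* $(C,D)$ assigns to each history $h$ a number $C(h)\in\{0,1\}$ and a finite-horizon event $D(h)$. When $C(h)=1$, we say that $D(h)$ is *checked* at $h$. The rule is

- *short-run* if $D(\omega^t)$ always has horizon $t+1$;
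- *attentive* if $\liminf_T \frac1T\sum_{t<T}C(\omega^t)>0$ almost surely;
- *non-overlapping* if $h$ decides $D(g)$ whenever $h$ properly extends $g$ and $C(g)=C(h)=1$.

The last notion does not appear in KLS. It asks that each check be settled by the time the next one is made. Every short-run rule is non-overlapping.

**Definition 2.** The forecast $\tilde\mu$ *passes* $(C,D)$ if, at almost every outcome with infinitely many checks,

$$
\lim_{T\to\infty}\frac{\sum_{t=0}^T C(\omega^t)\,\big[I(\omega^\infty\in D(\omega^t))-\tilde\mu(D(\omega^t)\mid\omega^t)\big]}{\sum_{t=0}^T C(\omega^t)}=0. \tag{1}
$$

It is *strongly calibrated* with $\mu$ if it passes all rules, *calibrated* if it passes all short-run rules, and *weakly calibrated* if it passes all attentive short-run rules.

### 3.1 Counting Checks

Fix any checking rule. Along an outcome, let $h_1,h_2,\ldots$ be the successive histories at which a check is made. Split the error at the $n$-th check into *noise* and *bias*:

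$$
X_n=I(\omega^\infty\in D(h_n))-\mu(D(h_n)\mid h_n),\qquad
B_n=\mu(D(h_n)\mid h_n)-\tilde\mu(D(h_n)\mid h_n).
$$

If there is no $n$-th check, put $X_n=B_n=0$. Both variables lie in $[-1,1]$. Write $\bar X_n$ and $\bar B_n$ for the averages of the first $n$ terms.

At an outcome with infinitely many checks, the ratio in (1) runs through the values $\bar X_n+\bar B_n$. At any other outcome these values tend to zero automatically. Hence

$$
\tilde\mu\text{ passes }(C,D)\quad\Longleftrightarrow\quad \bar X_n+\bar B_n\to0\ \text{ almost surely.} \tag{2}
$$

Let $H_n$ be the set of histories at which the $n$-th check is made. None of them extends another, so they are countably many disjoint events. The noise $X_n$ vanishes outside their union, and it integrates to zero over each of them by the definition of conditional probability. Summing over $H_n$ gives

$$
E[WX_n]=0\quad\text{for every bounded random variable }W\text{ that is constant on each }h\in H_n. \tag{3}
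$$

## 4. Merging and Calibration

For a history $h$ of length $t$, define the short-run and long-run discrepancies

$$
d(h)=\max_{D\text{ of horizon }t+1}\big[\mu(D\mid h)-\tilde\mu(D\mid h)\big],\qquad
d^*(h)=\sup_{D\in\mathcal F}\big[\mu(D\mid h)-\tilde\mu(D\mid h)\big].
$$

Inserting absolute values would change nothing, since $D$ may be replaced by its complement.

**Definition 3.** The forecast $\tilde\mu$ *merges* to $\mu$ if $d(\omega^t)\to0$ almost surely, and *strongly merges* if $d^*(\omega^t)\to0$ almost surely. It *weakly merges* if, almost surely, $d(\omega^t)\to0$ along a set of periods of density one, which may depend on the outcome.

**Theorem 1.** *The forecast $\tilde\mu$ merges to $\mu$ if and only if it is calibrated with $\mu$.*

**Proof.** *Calibration implies merging.* Fix $\varepsilon>0$, and let $A$ be the event that $d(\omega^t)>\varepsilon$ infinitely often. Consider the short-run rule that checks exactly when $d(h)>\varepsilon$, with $D(h)$ an event attaining $d(h)$. Its bias is never negative, and on $A$ every check takes place. Thus $B_n\ge\varepsilon I(A)$ for all $n$. By (3) with $W=1$, the noise has mean zero. So (2) and bounded convergence give

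$$
\varepsilon\,\mu(A)\le E[\bar B_n]=E[\bar X_n+\bar B_n]\longrightarrow0. \tag{4}
$$

Hence $\mu(A)=0$. Taking $\varepsilon=1,\frac12,\frac13,\ldots$ shows that $\tilde\mu$ merges.

*Merging implies calibration.* Fix a short-run rule. If $m<n$, each $h\in H_n$ determines the $m$-th check and decides its event, so $X_m$ is constant on $h$. By (3), $E[X_mX_n]=0$, and therefore $E[\bar X_n^2]\le1/n$.

It follows that $\sum_k\bar X_{k^2}^2$ has finite expectation, so $\bar X_{k^2}\to0$ almost surely. For $k^2\le n<(k+1)^2$, at most $2k$ further terms enter the average, which gives $|\bar X_n|\le|\bar X_{k^2}|+2/k$. Thus

$$
\bar X_n\to0\quad\text{almost surely.} \tag{5}
$$

Finally, $|B_n|\le d(h_n)$ if the $n$-th check takes place, and $B_n=0$ otherwise. Merging therefore gives $B_n\to0$, and hence $\bar B_n\to0$, almost surely. By (2), the rule is passed. ∎

Note that (5) was derived without using merging, and using only that the rule is non-overlapping. Without some restriction of this kind it fails.

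**Example 1.** Let $\Omega=\{0,1\}$, and let $\tilde\mu=\mu$ be fair coin tossing, so that $\tilde\mu$ strongly merges to $\mu$. Check in every period, with $D(\omega^t)=\{\omega_{r(t)}=1\}$, where $r(t)$ is the least power of 3 exceeding $t$. Every error equals $\pm\frac12$. For $k\ge1$, the last two thirds of the first $3^k$ checks all concern the toss $\omega_{3^k}$, so their errors are equal. The average of the first $3^k$ errors therefore has absolute value at least $\frac12\left(\frac23-\frac13\right)=\frac16$, and (1) fails at every outcome.

So strong merging does not imply strong calibration, contrary to Theorem 2 of KLS. This is the direction whose proof they leave to the reader. The following theorem contains the other direction and restores the equivalence.

**Theorem 2.** *The forecast $\tilde\mu$ strongly merges to $\mu$ if and only if it passes every non-overlapping checking rule. In particular, strong calibration implies strong merging.*

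**Proof.** Suppose $\tilde\mu$ strongly merges, and fix a non-overlapping rule. Then (5) holds, and $|B_n|\le d^*(h_n)$ whenever the $n$-th check takes place. So $\bar B_n\to0$ almost surely, and the rule is passed.

For the converse, fix $\varepsilon>0$ and let $A$ be the event that $d^*(\omega^t)>\varepsilon$ infinitely often. We use a standard fact (Halmos (1950), §13): under a finite measure, every set in the $\sigma$-algebra generated by an algebra differs from some member of the algebra by a set of arbitrarily small measure. Apply this to $\mu(\cdot\mid h)+\tilde\mu(\cdot\mid h)$. Whenever $d^*(h)>\varepsilon$, it yields a finite-horizon event $D(h)$ with

$$
\mu(D(h)\mid h)-\tilde\mu(D(h)\mid h)>\varepsilon .
$$

For other histories put $D(h)=\emptyset$.

Define $C$ by induction on length: check at $h$ exactly when $d^*(h)>\varepsilon$ and $h$ decides every event checked at its proper initial segments. This rule is non-overlapping. Each checked event is decided after finitely many periods, so on $A$ there are infinitely many checks. Thus $B_n\ge\varepsilon I(A)$ for all $n$, and (4) gives $\mu(A)=0$. Since $\varepsilon$ was arbitrary, $\tilde\mu$ strongly merges. ∎

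We turn to the weak notions, for which KLS omit the proof.

**Theorem 3.** *The forecast $\tilde\mu$ weakly merges to $\mu$ if and only if it is weakly calibrated with $\mu$.*

**Proof.** Put $a_T=\frac1T\sum_{t<T}d(\omega^t)$. We first show that weak merging is equivalent to $a_T\to0$ almost surely. If $d(\omega^t)\to0$ along a set of density one, then $a_T\to0$ because $0\le d\le1$. Conversely, if $a_T\to0$, then $d(\omega^t)\to0$ along

$$
L=\Big\{t:\ d(\omega^t)\le\sup_{T>t}\sqrt{a_T}\Big\}.
$$

Each $t<T$ outside $L$ has $d(\omega^t)>\sqrt{a_T}$, so there are at most $T\sqrt{a_T}$ such periods. Hence $L$ has density one.

By (2) and (5), a short-run rule is passed if and only if $\bar B_n\to0$ almost surely. The rule that checks in every period, with $D(h)$ attaining $d(h)$, is attentive and has $\bar B_n=a_n$. So weak calibration implies weak merging.

For the converse, fix an attentive short-run rule. Almost surely all the $h_n$ exist; let $T_n$ be one more than the length of $h_n$. Exactly $n$ checks are made in the periods $t<T_n$, so attentiveness makes $T_n/n$ almost surely bounded. Weak merging then gives $|\bar B_n|\le(T_n/n)\,a_{T_n}\to0$ almost surely, and the rule is passed. ∎

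## 5. Concluding Remarks

### The Role of the Zeros

In calendar time, both the numerator and the denominator of (1) are random, so the noise in that ratio need not have mean zero. Counting checks fixes the denominator, but the $n$-th check may never come. Conditioning on there being infinitely many checks would not help, because that event depends on the future and can bias the noise. Padding with zeros avoids the conditioning and keeps both (2) and (3) exact.

### Passing in Probability

Inequality (4) needs only that the expected average error tend to zero. Suppose, then, that $\bar X_n+\bar B_n\to0$ merely in probability for every short-run rule. Bounded convergence still applies, so the forecast merges. By Theorem 1, it passes every short-run rule almost surely.
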